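# The exact error floor of time-uniform model reduction for a bistable stochastic reaction diffusion system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the finite difference discretization of the boundary controlled stochastic Chafee–Infante equation on an interval can be reduced over an unbounded time horizon. The noise is linear multiplicative Wiener noise with an arbitrary bounded spatial profile. The error is the root mean square output error, maximized over time and over adapted controls with a fixed amplitude bound. As reduced systems we admit all nonexplosive stochastic differential equations with real analytic coefficients, allowing resets at fixed times. Let $\rho$ be the root mean square output of the largest stationary solution. We prove that no reduced system of less than full order has an error below $\rho$. Conversely, we construct reduced systems whose error approaches $\rho$ as their order grows, uniformly in the mesh size. The floor $\rho$ vanishes if and only if the top Lyapunov exponent at the origin is nonpositive. In that case, spectral Galerkin models converge uniformly in time, even without mean square stability. The lower bound extends to a class of controllable and stabilizable diffusion networks.

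## 1 Introduction

Model order reduction (MOR) replaces a large control system by a small one with nearly the same input-output behaviour. For stable linear systems, balanced truncation [16] has an error bound that holds for all controls and does not depend on the time horizon [11]. Bounds of this kind are also known for mean square stable linear stochastic differential equations (SDEs) [2] and for incrementally stable nonlinear systems with a point symmetry [3].

Redmann [19] extended balanced truncation to SDEs with one-sided Lipschitz drift, motivated by stochastic reaction diffusion equations; see also [20]. His bound contains an exponential weight in time. For the Chafee–Infante equation, this weight disappears only if the linearization at the origin is mean square stable. This excludes the bistable regime, and also stable regimes with strong noise. It leaves open whether the restriction belongs to the method or to the problem, and what accuracy is possible without it.

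The goal of this paper is to answer both questions for the discretized Chafee–Infante equation of [19] with Wiener noise. Let $n$ be the full order. Let $\mathcal E_r$ be the smallest time-uniform error, over bounded adapted controls, among reduced systems of order $r$ with analytic coefficients and resets at fixed times. We show that
$$\rho\le \mathcal E_r\le \rho+\varepsilon_r\qquad\text{for all } r<n,$$
where $\varepsilon_r\to0$ independently of $n$. Here, $\rho$ is the root mean square output of the largest stationary solution. It is positive exactly if the top Lyapunov exponent $\lambda$ at the origin is positive. For $\lambda>0$, the optimal error therefore levels off at $\rho$ and stays there up to order $n-1$. For $\lambda\le0$, any accuracy is reached at a mesh independent order.

Instability alone does not explain the lower bound. An unstable deterministic linear system is reduced by keeping its unstable modes, and a nonlinear reduced system can itself be bistable [18]. We show that small controls turn any information discarded by the reduced system into the choice between the two wells.

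Time-uniform approximation is classically derived from fading memory [5], and converse results exist for stable recurrent networks [22]. Our lower bound assumes no stability of the reduced system. Time-uniform strong error bounds for discretized stochastic reaction diffusion equations are proved in [6] under strong dissipativity. Error floors caused by unknown initial states are studied in [13], whereas here the initial state, the control and the noise are all known to the reduced system. The appearance of positive random equilibria beyond a stability threshold is known [7, 9]; we need a version that is uniform in the mesh and across the threshold. We also borrow ideas from interval observers [12], random Perron–Frobenius theory [1] and directed polymers [8].

Section 2 gives the setting and the main theorem. Section 3 studies how much of its past the system forgets. Section 4 constructs asymptotically optimal reduced systems, and Section 5 proves the lower bound. Section 6 compares the threshold with mean square stability. Auxiliary results are proved in the appendices.

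## 2 Setting, notation and goal

For vectors in $\mathbb R^n$, products, powers, absolute values and inequalities are understood componentwise. We write $\mathbf 1$ for the vector of ones, $\mathbf e_j$ for the unit vectors, and
$$\langle x,x'\rangle=\frac1n\sum_jx_jx_j',\qquad \|x\|_p=\langle\mathbf 1,|x|^p\rangle^{1/p},\qquad \|x\|=\|x\|_2,\qquad\|x\|_\infty=\max_j|x_j|.$$
Norms of random variables are denoted by $\|\cdot\|_{L^p}$. Let $W$ be a standard $d$-dimensional Wiener process, extended to negative times. We consider
$$dx=[Ax+Bu+f(x)]\,dt+\sum_{i=1}^dN_ix\,dW_i,\qquad y=\langle\mathbf 1,x\rangle, \tag{1}$$
with $x(0)=0$ unless stated otherwise. The set $\mathcal U$ of controls consists of the progressively measurable processes with $\|u(t)\|_\infty\le U$, for a fixed $U>0$. We make three assumptions.

* The $N_i$ are diagonal, and $\sum_iN_i^2\le\kappa I$ for some $\kappa>0$. A noise covariance can be absorbed in the $N_i$.
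* The map $f$ applies $\mathfrak f(v)=-v^3+b_2v^2+b_1v$ to each component. We set $a=\max\mathfrak f'$. The *odd case* is $\mathfrak f(v)=av-v^3$.
* The pair $(A,B)$ is a *network*. This means that $A$ is symmetric and irreducible with nonnegative off-diagonal entries, each column of $B$ is a positive multiple of some $\mathbf e_j$, and $A\mathbf 1+B\mathbf 1\le0$.

Our main example is the *chain* of [19, Section 7], which describes Dirichlet boundary control on $(0,L)$:
$$A=h^{-2}\operatorname{tridiag}(1,-2,1),\qquad B=h^{-2}[\mathbf e_1\ \ \mathbf e_n],\qquad h=L/(n+1). \tag{2}$$
Constants $C$ may depend on $\mathfrak f$, $\kappa$, $U$ and the network. **For the chain, and outside Section 5, they depend on the network only through $L$.** Further dependencies are shown by subscripts.

Two auxiliary equations are
$$dw=[Aw+aw-w^3]\,dt+\sum_iN_iw\,dW_i, \tag{3}$$
$$dv=[Av+av-q(t)v]\,dt+\sum_iN_iv\,dW_i, \tag{4}$$
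where $q(t)\in\mathbb R^n$ is a potential. Set $D(t)=\exp(\sum_iN_iW_i(t)-\frac t2\sum_iN_i^2)$. Multiplication by $D^{-1}$ turns (1), (3) and (4) into cooperative ordinary differential equations with global solutions. Hence, they can be solved path by path and obey the comparison principle.

Let $\Phi^q_{s,t}$ be the propagator of (4), and $\Phi=\Phi^0$. Its entries are positive for $t>s$. For $q\ge0$, comparison gives the entrywise bounds
$$\exp\Big(-\int_s^t\|q\|_\infty\Big)\Phi_{s,t}\le\Phi^q_{s,t}\le\Phi_{s,t}. \tag{5}$$
The top Lyapunov exponent $\lambda=\lim_{t\to\infty}t^{-1}\log\|\Phi_{0,t}\|$ is deterministic. The limit exists almost surely and in the mean.

Let $w^s(t)$, $t>s$, be the increasing limit as $R\to\infty$ of the solutions of (3) with $w(s)=R\mathbf 1$. It is finite by Lemma 3.1 below and solves (3). As $s\to-\infty$, it decreases to the largest stationary solution $w^{-\infty}$. We define
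$$\rho(T)=\|\langle\mathbf 1,w^0(T)\rangle\|_{L^2},\qquad \rho=\inf_{T>0}\rho(T)=\|\langle\mathbf 1,w^{-\infty}(0)\rangle\|_{L^2}.$$

**Definition 2.1.** A *reduced system of order $r$* is an equation
$$dz=F(t,z,u)\,dt+G(t,z,u)\,dW,\qquad y_r=H(t,z,u),\qquad z(t)\in\mathbb R^r,$$
with deterministic $z(0)$, real analytic $F,G$ and Borel measurable $H$. At a locally finite set of fixed positive times, $z$ may be reset to a Borel function of itself. Solutions must not explode for $u\in\mathcal U$. The *error* of the reduced system is
$$\sup_{u\in\mathcal U}\ \sup_{t\ge0}\ \|y(t)-y_r(t)\|_{L^2},$$
and $\mathcal E_r$ is the infimum of the errors at order at most $r$.

This class contains all nonexplosive Petrov–Galerkin projections of (1), polynomial models, and neural SDEs with analytic activation functions. Our goal is the following result.

**Theorem 2.2.** *Consider the chain (2) with $\mathfrak f(v)=av-v^3$. There are numbers $\varepsilon_r\to0$, depending only on $L,a,\kappa,U$, such that*
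$$\rho\le\mathcal E_r\le\rho+\varepsilon_r\qquad\text{for all } n \text{ and all } r<n.$$
*The spectral Galerkin model of order $r$ has error at most $2\rho+\varepsilon_r$. If $\lambda\le0$, then $\rho=0$. If $\lambda\ge\eta>0$, then $\rho\ge c_\eta>0$ with $c_\eta$ independent of $n$.*

It follows from Theorems 3.2, 4.1 and 5.1 together with Example 5.2.

## 3 Loss of memory and the maximal solution

Let $0<\mu_1<\mu_2\le\dots$ be the eigenvalues of $-A$, with eigenvectors $\phi_k$ that are orthonormal for $\langle\cdot,\cdot\rangle$. We write $\phi=\phi_1>0$. Part (c) of the next lemma shows that $w^s$ bounds what the controlled system remembers about the time before $s$.

**Lemma 3.1.** *Let $x,x'$ solve (1) on $[s,\infty)$ with the same $u\in\mathcal U$ and arbitrary states at time $s$.*

*(a) For even $p$, we have $\max_j\mathbb Ex_j(t)^p\le C_p\big(1+\min\{\max_j\mathbb Ex_j(s)^p,(t-s)^{-p/2}\}\big)$. The same holds for (3).*

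*(b) We have $\mathbb E\|w^s(t)\|_\infty^2\le C$ for $t-s\ge1$.*

*(c) We have $|x(t)-x'(t)|\le2w^s(t)$ for $t>s$.*

*Proof.* (a) Convexity of $v\mapsto v^p$ and the sign conditions on $A,B$ give
$$px_j^{p-1}(Ax+Bu)_j\le(Ax^p+U^pB\mathbf 1)_j.$$
By Itô's formula and Jensen's inequality, the vector $M=\mathbb Ex^p$ satisfies
$$\dot M\le AM+U^pB\mathbf 1+C_p\mathbf 1-M^{1+2/p}.$$
Any $c(t)\mathbf 1$ with $c\ge U^p$ and $\dot c\ge C_p-c^{1+2/p}$ is a supersolution. Take $c$ to be a large constant, or a large constant plus $(p/2)^{p/2}(t-s)^{-p/2}$. Unbounded initial states are handled by truncation and Fatou's lemma.

(b) Itô's formula gives
$$\tfrac d{dt}\mathbb E\|w\|^2+2\mathbb E\langle-Aw,w\rangle\le C\,\mathbb E\|w\|^2. \tag{6}$$
By (a) and Lemma A.1, $\int_{1/2}^1\mathbb E\|w^0\|_\infty^2\,dt\le C$. The claim follows because the law of $w^0(t)$ decreases stochastically in $t$.

(c) By comparison, we may assume $x\ge x'$. For $v\ge v'$ and $\delta=(v-v')/2$, we have
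$$\tfrac12\big(\mathfrak f(v)-\mathfrak f(v')\big)\le a\delta-\delta^3. \tag{7}$$
Thus, $(x-x')/2$ is a subsolution of (3). ∎

**Theorem 3.2.** *For every network, the following holds.*

*(a) We have $\rho(T)\le\rho+\omega(T)$ for $T\ge1$, where $\omega(T)\to0$ and $\omega$ depends only on the same data as $C$.*

*(b) If $\lambda\le0$, then $\rho=0$. If $\lambda\ge\eta>0$, then $\rho\ge1/C_\eta$.*

*(c) Every solution $x$ of (3) with a deterministic positive initial state satisfies $\liminf_{T\to\infty}T^{-1}\int_0^T\mathbb E\langle\mathbf 1,x\rangle^2dt\ge\rho^2$.*

The proof is given in Appendix B. Note that (a) requires no distance between $\lambda$ and zero.

## 4 Particular reduced order models

In this section, we consider the chain and do not assume that $\mathfrak f$ is odd. Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$. The spectral Galerkin model is
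$$dz=[Az+\Pi Bu+\Pi f(z)]\,dt+\sum_i\Pi N_iz\,dW_i,\qquad y_k=\langle\mathbf 1,z\rangle, \tag{8}$$
with $z(0)=0$ unless stated otherwise.

Given $T,R\ge1$, we also define a *midpoint model*. At each time $iT$, $i\ge1$, two copies of (8) are started from $\pm R\,\Pi\mathbf 1$. At time $0$, two copies are started from zero. Every pair runs for a time $2T$. The output is the mean of the two outputs of the oldest running pair. At most two pairs run at once, so this is a reduced system of order $4k$.

**Theorem 4.1.** *For the chain and $T,R\ge1$, the midpoint model has error at most*
$$\rho+\omega(T)+C\mathrm e^{CT}R^{-1}+C_{R,T}k^{-1/4},$$
*and the Galerkin model has error at most*
$$2\rho+2\omega(T)+CR^{-1/2}+C_{R,T}k^{-1/4}.$$

Choosing first $T$, then $R$ and then $k$ large yields the upper bounds of Theorem 2.2. The proof uses an estimate on finite horizons.

**Lemma 4.2.** *Let $x$ solve (1) with $u\in\mathcal U$ and an initial state, independent of the future noise, with $\max_j\|x_j(0)\|_{L^{18}}\le R$. Let $z(0)=\Pi x(0)$ and $g=\Pi x-z$. Then*
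$$\sup_{t\le T}\|y(t)-y_k(t)\|_{L^2}\le C_{R,T}k^{-1/4}.$$
*If $x(0)=0$, then $\mathbb E\|g(t)\|^4+\int_t^{t+1}\mathbb E\|g\|_\infty^2\,ds\le C$ for all $t$ and $k$.*

*Proof.* The explicit eigenvectors in Lemma A.1 give $|\langle\phi_l,Bu\rangle|\le Cl$. Variation of constants, the Burkholder inequality and Lemma 3.1(a) yield
$$\big\|\langle\phi_l,x(t)\rangle-\mathrm e^{-\mu_lt}\langle\phi_l,x(0)\rangle\big\|_{L^6}\le C_R\big(l\mu_l^{-1}+\mu_l^{-1/2}\big)\le C_R/l.$$
The $\phi_l$ are uniformly bounded, so the Hausdorff–Young inequality $\|\sum c_l\phi_l\|_4\le C\|c\|_{\ell^{4/3}}$ holds. For $p=x-\Pi x$, Minkowski's and Hölder's inequalities then give
$$\big\|\,\|p(t)\|_4\big\|_{L^6}\le C_Rk^{-1/4}+CR\Big(\sum_{l>k}\mathrm e^{-4\mu_lt}\Big)^{1/4}. \tag{9}$$
The last term is absent if $x(0)=0$. In either case, $\int_0^T\mathbb E\|p\|_4^4\,dt\le C_{R,T}/k$.

By (7), $\langle g,f(\Pi x)-f(z)\rangle\le a\|g\|^2-\frac14\|g\|_4^4$. Moreover, $|f(x)-f(\Pi x)|\le C(1+x^2+p^2)|p|$. Itô's formula and Young's inequality lead to
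$$d\|g\|^2+\big[2\langle-Ag,g\rangle+\tfrac14\|g\|_4^4\big]dt\le C\big[\|g\|^2+S\big]dt+2\sum_i\langle g,N_i(g+p)\rangle\,dW_i, \tag{10}$$
where $S=(1+\|x\|_8^4)\|p\|_4^2+\|p\|_4^4$. Since $\int_0^T\mathbb ES\,dt\le C_{R,T}k^{-1/2}$, Gronwall's lemma gives $\mathbb E\|g(t)\|^2\le C_{R,T}k^{-1/2}$.

From $A\mathbf 1+B\mathbf 1=0$, we obtain $|\langle\phi_l,\mathbf 1\rangle|\le C/l$. Hence, $|y-y_k|\le\|g\|+Ck^{-1/2}\|x\|$, and the first claim follows.

If $x(0)=0$, then (9) gives $\sup_t\mathbb ES^{3/2}\le C$. Itô's formula for $\|g\|^4$ and (10) yield
$$\tfrac d{dt}\mathbb E\|g\|^4\le-\tfrac12\mathbb E\|g\|^6+C\,\mathbb E\big[\|g\|^4+\|g\|^2S\big]\le C-\mathbb E\|g\|^4.$$
Finally, integrate (10) over $[t,t+1]$ and use $\|g\|_\infty^2\le C\langle-Ag,g\rangle$. ∎

*Proof of Theorem 4.1.* We begin with the midpoint model. Lemma 4.2 covers $t<2T$. For later $t$, the oldest pair was started at a time $s$ with $T\le t-s<2T$. Let $x^\pm$ solve (1) from $\pm R\mathbf 1$ at time $s$. Let $\tilde x$ solve (1) from $x(s)$ with its entries clipped to $[-R,R]$.

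One-sided Lipschitz continuity and Lemma 3.1(a) give $\mathbb E\|x(t)-\tilde x(t)\|^2\le C\mathrm e^{CT}R^{-2}$. Since $x^-\le\tilde x\le x^+$, Lemma 3.1(c) gives
$$\big|\tilde x-\tfrac12(x^++x^-)\big|\le\tfrac12(x^+-x^-)\le w^s.$$
The first bound follows from Lemma 4.2, applied to $x^\pm$, and Theorem 3.2(a).

For the Galerkin model, Lemma 4.2 covers $t\le T+1$. For later $t$, it provides a deterministic $s\in[t-T-1,t-T]$ with $\mathbb E\|g(s)\|_\infty^2\le C$. Set $\Omega_0=\{\|g(s)\|_\infty\le R\}$, and let $\tilde x$ solve (1) from $x(s)-g(s)1_{\Omega_0}$.

On $\Omega_0$, we have $\Pi\tilde x(s)=z(s)$. Lemmas 3.1(c) and 4.2 therefore bound the error on $\Omega_0$ by $2\rho(T)+C_{R,T}k^{-1/4}$. On the complement, it is at most $\|y(t)-y_k(t)\|_{L^4}\mathbb P(\Omega_0^c)^{1/4}\le CR^{-1/2}$. ∎

## 5 Error analysis of arbitrary reduced systems

Now let $\mathfrak f(v)=av-v^3$. We consider any network with the following property.

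**(S)** The pair $(A,B)$ is controllable. Moreover, there are a matrix $K$ and a positive definite $X$ such that $A_K=A+aI+BK$ makes $A_K^\top X+XA_K+\sum_iN_iXN_i$ negative definite.

**Theorem 5.1.** *Let $\mathfrak f$ be odd, let (S) hold, and fix a reduced system of order $r<n$. For every $\epsilon\in(0,U]$ and all sufficiently large $T$, there is a control with $\sup_t\|u(t)\|_\infty\le\epsilon$ and $\int_0^\infty\|u\|_\infty^2dt\le\epsilon^2$ such that*
$$\mathbb E\int_0^T|y-y_r|^2\,dt\ge(1-\epsilon)\rho^2\,T.$$
*In particular, $\mathcal E_r\ge\rho$. If $\lambda>0$, no bound $\mathbb E\int_0^T|y-y_r|^2dt\le C\,\mathbb E\int_0^T\|u\|_\infty^2dt$ holds on $\mathcal U$ with $C$ independent of $T$.*

**Example 5.2.** Suppose that $A$ is block tridiagonal with invertible subdiagonal blocks, and that every node of the first block has its own control. Then (S) holds for all diagonal $N_i$.

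To see this, discard the other controls and let $J$ be the subdiagonal block part of $A$. Both $(A,B)$ and $(J,B)$ are controllable, so $J+BK_0$ is Hurwitz for some $K_0$. Multiply the $j$th block of the state by $\gamma^j$, and apply the feedback $K_0$ to the scaled state. The linear drift becomes $\gamma(J+BK_0)+O(1)$, while the $N_i$ do not change. A large $\gamma$ gives (S).

This covers the chain. It also covers rectangular grids in any dimension that are controlled along one face.

The proof of Theorem 5.1 has two parts. First, a small random control produces two different states that the reduced system cannot distinguish. Then, one common control sends these states into opposite wells.

### 5.1 Hiding information from the reduced system

Fix $t_1\in(0,1]$ before the first reset. For the moment, controls may use auxiliary randomness that is independent of $W$.

**Lemma 5.3.** *Let $\epsilon,\delta>0$. There is a random control on $[0,t_1]$, independent of $W$ and of amplitude at most $\delta$, with the following property. If $x'$ is a conditionally independent copy of $x(t_1)$ given $W|_{[0,t_1]}$ and $z(t_1)$, then*
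$$\mathbb P\big(x(t_1)\ne x',\ \|x(t_1)\|_\infty\le\delta,\ \|x'\|_\infty\le\delta\big)\ge1-\epsilon.$$

*Proof.* The derivative of $u\mapsto x(t_1)$ at $u=0$ is $\psi\mapsto\Phi_{0,t_1}\int_0^{t_1}\Phi_{0,s}^{-1}B\psi(s)\,ds$. By Lemma A.3, it is almost surely onto. Hence, with probability at least $1-\epsilon/2$, it is onto when restricted to the step functions on a fixed, sufficiently fine dyadic grid.

Identify these step functions $u_\theta$ with their coefficient vectors $\theta$. Draw $\theta$ uniformly from a ball around zero. We take the ball so small that the amplitude bound holds and that $\sup_\theta\|x(t_1;\theta)\|_\infty\le\delta$ with probability at least $1-\epsilon/2$. For each noise path, $x(t_1;\cdot)$ is analytic, since it comes from a polynomial ordinary differential equation. If its rank at zero is $n$, then its rank is $n$ on an open set of full measure.

We next show that $z(t_1;\cdot)$ has a version which is almost surely analytic on an open set of full measure. Fix $R$. Extend $F,G$ holomorphically to a complex neighbourhood of the compact set given by $t\le t_1$, $\|z\|_\infty\le R$ and $\|u\|_\infty\le U$. Multiply them by a smooth cutoff that equals one on a smaller neighbourhood $O$.

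The solution of the resulting equation depends smoothly on complex $\theta$ [14, Section 4.6]. Its derivatives $\partial z/\partial\bar\theta_i$ start at zero and solve a homogeneous linear SDE until $(t,z,u_\theta)$ leaves $O$. They therefore vanish up to that time. This holds almost surely for all rational $\theta$, and by continuity on the open set of parameters whose path stays in $O$. Letting $R\to\infty$, nonexplosion and Fubini's theorem prove the claim.

Now fix a noise path with all these properties. Almost every $\theta$ has a neighbourhood on which $x(t_1;\cdot)$ has rank $n$ and $z(t_1;\cdot)$ has constant rank. By the rank theorem, there are local coordinates $(\alpha,\beta)$ with $\dim\alpha\le r$ in which $z$ depends only on $\alpha$. Since $r<n$, the derivative $\partial_\beta x$ vanishes nowhere. Thus, the level sets of $\beta\mapsto x(\alpha,\beta)$ are null sets.

By Fubini's theorem, $\{\theta:x=\Gamma(z)\}$ is a null set for every measurable $\Gamma$. Hence, the conditional law of $x$ given $z$ has no atoms, since otherwise $\Gamma$ could select one. Two conditionally independent samples therefore differ almost surely. ∎

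### 5.2 Separating two states by one control

We say that a vector has a *strict sign* if all its entries are positive or all are negative.

**Lemma 5.4.** *Let $\lambda>0$ and $\epsilon>0$. There is $\delta>0$ with the following property. To each pair of distinct initial states with $\|\cdot\|_\infty\le\delta$, one can measurably assign a common adapted control whose amplitude and $L^2(0,\infty)$ norm are at most $\epsilon$. With probability at least $1-\epsilon$, this control is switched off at a finite stopping time at which the two solutions have opposite strict signs.*

*Proof.* We stabilize one solution $\xi$ by the feedback $u=K\xi$. By (S), there are $\nu,\delta_0>0$ such that $\mathrm e^{2\nu t}\xi^\top X\xi$ is a supermartingale until $\|\xi\|_\infty$ reaches $\delta_0$. The maximal inequality gives
$$\mathbb P\big(\|\xi(t)\|_\infty\le M\|\xi(0)\|_\infty\mathrm e^{-\nu t}\text{ for all }t\big)\ge1-CM^{-2}\quad\text{if }M\|\xi(0)\|_\infty\le\delta_0. \tag{11}$$
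For the linearized closed loop, (11) holds without the smallness condition. Set $\epsilon'=\epsilon/4$.

*Step 1: a criterion for a strict sign.* We use the Hilbert metric $d_H$ and the diameter $\Delta$ of Appendix A. The numbers $\Delta(\Phi_{k,k+1})$ are finite, independent and identically distributed. Hence, they are almost surely bounded along a subsequence. By Birkhoff's theorem, the nested cones $\Phi_{0,t}^\top\mathbb R_+^n$ shrink to a ray. Let $\ell(0)$ be its unit vector. Then $\ell(t)=\Phi_{0,t}^{-\top}\ell(0)$ is positive for all $t$.

Let $q\ge0$ with $\int_0^\infty\|q\|_\infty<\infty$, and let $v(t)=\Phi^q_{0,t}v_0$. By (5),
$$\langle\ell,|v|\rangle\le\langle\ell(0),|v_0|\rangle,\qquad\langle\ell,|v-\Phi_{0,t}v_0|\rangle\le\langle\ell(0),|v_0|\rangle\int_0^\infty\|q\|_\infty. \tag{12}$$
Consequently, the following limit exists:
$$\Theta=\lim_{t\to\infty}\langle\ell(t),v(t)\rangle=\langle\ell(0),v_0\rangle-\int_0^\infty\langle\ell,qv\rangle\,dt. \tag{13}$$

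If $\Theta\ne0$, then $v(t)$ eventually has a strict sign. Indeed, write $v=v'-v''$ with two positive solutions. By (5), $\Delta(\Phi^q_{k,k+1})\le\Delta(\Phi_{k,k+1})+2\int_0^\infty\|q\|_\infty$. Thus, $d_H(v',v'')\to0$. Again by (5), $\langle\ell,v'\rangle$ and $\langle\ell,v''\rangle$ have positive limits, and these differ by $\Theta$. All ratios $v_j'/v_j''$ therefore converge to one number different from one.

*Step 2: probing an infinitesimal difference.* Fix $v_0\ne0$. For $\psi\in L^2(0,1)$, extended by zero, let $\xi_\beta$ solve (1) from zero with $u=K\xi_\beta+\beta\psi$. Let $\chi_\psi$ be the response of the linearized closed loop to $\psi$. As $\beta\to0$, we have $\xi_\beta/\beta\to\chi_\psi$ locally uniformly, path by path. By (11), applied from time one, this convergence also holds in $L^2(0,\infty)$ in probability.

A tangent vector along $\xi_\beta$ solves (4) with $q=3\xi_\beta^2$. By (12) and (13),
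$$\Theta=\langle\ell(0),v_0\rangle-3\beta^2\big(\mathcal I(\psi)+o(1)\big),\qquad \mathcal I(\psi)=\int_0^\infty\langle\ell,\chi_\psi^2\,\Phi_{0,t}v_0\rangle\,dt, \tag{14}$$
on events whose probability tends to one. The term $o(1)$ tends to zero in probability.

Almost surely, the continuous quadratic form $\mathcal I$ is not identically zero. To see this, fix the noise path, a controlled node $j$ and $\zeta\in C_c^\infty(0,1)$. Choose $\psi_k$ with
$$D^{-1}B\psi_k=\mathbf e_j\tfrac d{dt}\big(\zeta(t)\sin kt\big).$$
By the Riemann–Lebesgue and Gronwall lemmas, $D^{-1}\chi_{\psi_k}-\mathbf e_j\zeta\sin kt\to0$ uniformly on $[0,1]$. It follows that $\chi_{\psi_k}\to0$ in $L^2(1,\infty)$, and
$$\mathcal I(\psi_k)\to\frac1{2n}\int_0^1\ell_j\,(\Phi_{0,t}v_0)_j\,D_{jj}^2\,\zeta^2\,dt.$$
If $\mathcal I\equiv0$, then $B^\top\Phi_{0,t}v_0=0$ on $[0,1]$. This contradicts Lemma A.3.

The $\psi_k$ depend on the noise path, but they only serve to show $\mathcal I\not\equiv0$. With probability greater than $1-\epsilon'$, the form $\mathcal I$ is nonzero on the step functions of a fixed fine dyadic grid. A nonzero polynomial vanishes only on a null set. By Fubini's theorem, some deterministic step function $\psi$ satisfies $\mathbb P(\mathcal I(\psi)\ne0)>1-\epsilon'$. Distinguishing in (14) whether $\langle\ell(0),v_0\rangle$ vanishes, we find that $\mathbb P(\Theta\ne0)>1-\epsilon'$ for all small $\beta>0$.

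*Step 3: finite differences.* By (11), there is $\delta_1>0$ such that the feedback steers any state with $\|\xi\|_\infty\le\delta_1$ to zero, with amplitude and $L^2$ norm below $\epsilon/3$, with probability at least $1-\epsilon'$.

For each $v_0$ with $\|v_0\|=1$, choose $\psi$, then a small $\beta$, and then a large $t_2\ge1$. By Steps 1 and 2, we can arrange that the following three properties hold with probability greater than $1-2\epsilon'$:

* the tangent vector has a strict sign at $t_2$;
* $\|\xi(t_2)\|_\infty<\delta_1$;
* the control on $[0,t_2]$ has amplitude and $L^2$ norm below $\epsilon/3$.

Now start two solutions $\xi$ and $\xi+e$ from $\xi_0$ and $\xi_0+\eta v$, with the common control $K\xi+\beta\psi$. Then $e$ solves (4) with $q=3\xi^2+3\xi e+e^2\ge0$. On $[0,t_2]$, the pair $(\xi,e/\eta)$ depends continuously on $(\xi_0,v,\eta)$, including at $\eta=0$.

The three properties are open conditions. By Fatou's lemma, they hold with probability greater than $1-2\epsilon'$ on a neighbourhood of $(0,v_0,0)$, with $e/\eta$ in place of the tangent vector. Finitely many such neighbourhoods cover all $v_0$ with $\|v_0\|=1$. This provides $\delta$ and a measurable choice of $(\psi,\beta,t_2)$.

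*Step 4: amplification.* After $t_2$, we continue with $u=K\xi$. With probability at least $1-3\epsilon'$, the bounds on the control hold, $\xi\to0$, and $e$ has a strict sign. By oddness, we may assume $e>0$.

Set $\vartheta=\sqrt\lambda/2$. If $\limsup\|e\|_\infty\le\vartheta$, then $\limsup\|q\|_\infty\le\lambda/4$, and (5) forces $e$ to grow exponentially. This is a contradiction, so $\limsup\|e\|_\infty>\vartheta$.

Without control, the solution from $\vartheta\mathbf e_j$ is positive at time one. With $u=-\gamma\mathbf 1$ and $\gamma>0$, the solution from zero is negative at time one. By continuity, we can choose $\gamma<\epsilon/3$ and then $\delta'>0$ with the following property. For each $j$, with probability at least $1-\epsilon'$, the control $-\gamma\mathbf 1$ takes $\vartheta\mathbf e_j-\delta'\mathbf 1$ to a positive state and $\delta'\mathbf 1$ to a negative state in unit time.

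Wait until $\|e\|_\infty\ge\vartheta$ and $\|\xi\|_\infty\le\delta'$. Then apply $-\gamma\mathbf 1$ for unit time and switch off. By comparison and the strong Markov property, we end with $\xi<0<\xi+e$ with total probability at least $1-4\epsilon'$. To enforce the bounds on the control along every path, we also switch off as soon as one of them would be violated. ∎

### 5.3 Proof of Theorem 5.1

By Theorem 3.2(b), we may assume $\lambda>0$. Take $\delta\le\epsilon/4$ from Lemma 5.4 with tolerance $\epsilon/4$. On $[0,t_1]$, use the control of Lemma 5.3 with the same tolerance.

If $x(t_1)$ and $x'$ are distinct and small, order them lexicographically and continue with the control of Lemma 5.4. Otherwise, continue with zero. Let $y'$ be the output of the solution started from $x'$ at $t_1$.

Exchanging $x(t_1)$ and $x'$ preserves their joint law with $W$ and $z(t_1)$. It changes neither the later control nor $y_r$. For $t>t_1$, we therefore have
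$$\mathbb E|y-y_r|^2=\tfrac12\mathbb E\big[|y-y_r|^2+|y'-y_r|^2\big]\ge\tfrac14\mathbb E|y-y'|^2.$$

With probability at least $1-\epsilon/2$, the two solutions are separated at a finite stopping time. From then on, $|y-y'|\ge2\langle\mathbf 1,\tilde x\rangle$, where $\tilde x$ solves (3) from the componentwise minimum of their absolute values. This initial state is positive. The strong Markov property, Theorem 3.2(c) and Fatou's lemma give
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|y-y_r|^2\,dt\ge(1-\epsilon/2)\rho^2.$$
For each large $T$, Fubini's theorem provides a value of the auxiliary randomness for which the claimed bound holds. The resulting control belongs to $\mathcal U$. ∎

**Remark 5.5.** Analyticity of the reduced system is used only in Lemma 5.3.

* If $F,G$ are merely $C^2$, the rank of $z(t_1;\cdot)$ is still constant on the nonempty open set where it is maximal. Hiding then succeeds with positive probability. Thus, for $\lambda>0$, the last statement of Theorem 5.1 remains true.
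* If $N_i=0$ and $G=0$, the whole theorem holds for locally Lipschitz $F$. Restrict $\theta$ to an $n$-dimensional subspace on which $x(t_1;\cdot)$ is locally injective. As in [10], the Borsuk–Ulam theorem gives a small $\theta\ne0$ with $z(t_1;\theta)=z(t_1;-\theta)$. This replaces Lemma 5.3.

## 6 Comparison with mean square stability

Consider the chain in the odd case. The bound of [19] is free of exponential weights only if (4) with $q=0$ is mean square stable. By Theorem 2.2, the threshold for time-uniform reduction under bounded controls is instead $\lambda\le0$. Lemma A.2(b) gives
$$a-\mu_1-\kappa/2\le\lambda\le a-\mu_1.$$
Thus, if $\rho=0$ without noise, then $\rho=0$ for every noise profile and intensity.

**Example 6.1.** Let $d=1$ and $N_1=\sigma I$. Then $\lambda=a-\mu_1-\sigma^2/2$, and there are three regimes.

| Regime | Mean square stable | Floor $\rho$ |
|---|---|---|
| $a-\mu_1<-\sigma^2/2$ | yes | zero |
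| $-\sigma^2/2\le a-\mu_1\le\sigma^2/2$ | no | zero |
| $a-\mu_1>\sigma^2/2$ | no | positive |

For $a>\mu_1$ and weak noise, removing even one state costs an error of at least $\rho>0$. Once $\sigma^2\ge2(a-\mu_1)$, Galerkin models converge uniformly in time. Stronger noise therefore removes the floor while moving the system further from mean square stability.

We have not quantified the decay of $\varepsilon_r$, and we have not treated Lévy noise with jumps. For cubics that are not odd, such as the Nagumo nonlinearity, only the upper bounds are proved. The lower bound uses controls that react to the noise. It makes no claim about deterministic controls for a noisy system.

## A Supporting lemmas

**Lemma A.1.** *We have $\mu_1+\|\phi\|_\infty+\langle\mathbf 1,\phi^{-1/2}\rangle\le C$ and $\|v\|_\infty^2\le C\langle-Av,v\rangle$. There is $t_0\in[1,C]$ such that, for all nonzero $\alpha,\beta\ge0$,*
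$$\frac12\le\frac{\mathrm e^{\mu_1t_0}\langle\beta,\mathrm e^{t_0A}\alpha\rangle}{\langle\beta,\phi\rangle\langle\phi,\alpha\rangle}\le2. \tag{15}$$

*Proof.* For a fixed network, this follows from the Perron–Frobenius theorem. For the chain,
$$\phi_k(j)=\sqrt{\tfrac{2n}{n+1}}\sin\tfrac{jk\pi}{n+1},\qquad\frac{4k^2}{L^2}\le\mu_k=\frac4{h^2}\sin^2\tfrac{k\pi}{2(n+1)}\le\frac{\pi^2k^2}{L^2}.$$
This gives the first bound. Summing the increments of $v$ gives the second with $C=L^2$. Finally, $|\phi_k|\le k\phi$ and $\mu_k-\mu_1\ge k^2/L^2$ for $k\ge2$. Since $\sum_{k\ge2}k^2\mathrm e^{-k^2}<\frac12$, we can take $t_0=\max\{1,L^2\}$. ∎

For positive vectors and a matrix $M$ with positive entries, set
$$d_H(v,v')=\log\frac{\max_jv_j/v_j'}{\min_jv_j/v_j'},\qquad\Delta(M)=\Delta(M^\top)=\max_{i,j,k,l}\log\frac{M_{ik}M_{jl}}{M_{il}M_{jk}}.$$
Birkhoff's theorem [4] states that $M$ maps the nonzero nonnegative vectors to a set of $d_H$-diameter $\Delta(M)$. Moreover, $M$ contracts $d_H$ by the factor $\tanh(\Delta(M)/4)$.

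**Lemma A.2.** *Let $\alpha,\beta\ge0$ be nonzero and deterministic, and set $Y_t=\log\langle\beta,\Phi_{0,t}\alpha\rangle$ for $t>0$. Then:*

*(a) $\mathbb E\,\mathrm e^{p(Y_t-\mathbb EY_t)}\le\mathrm e^{p^2\kappa t/2}$ for all real $p$.*

*(b) $(a-\kappa/2)t\le\mathbb EY_t-\log\langle\beta,\mathrm e^{tA}\alpha\rangle\le at$.*

*(c) $\big|\mathbb EY_t-\lambda t-\log(\langle\beta,\phi\rangle\langle\phi,\alpha\rangle)\big|\le C$ for $t\ge2t_0$.*

*(d) $\mathbb E\Delta(\Phi_{0,t_0})\le C$.*

*Proof.* The matrix $A$ generates a killed Markov chain. Write $N_i(j)$ for the $j$th diagonal entry of $N_i$. By the Feynman–Kac formula, $\mathrm e^{Y_t}/\langle\beta,\mathrm e^{tA}\alpha\rangle$ is the average of
$$\exp\Big(at+\sum_i\int_0^tN_i(j_s)\,dW_i-\tfrac12\sum_i\int_0^tN_i(j_s)^2ds\Big)$$
over paths $(j_s)$, with respect to a deterministic probability measure. Jensen's inequality gives (b). The formula also shows that $Y_t$ is Lipschitz along Cameron–Martin shifts, with constant $\sqrt{\kappa t}$. Hence, (a) is the Gaussian concentration inequality [15].

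By (b) and (15),
$$\big|\mathbb EY_{t_0}-\log(\langle\beta,\phi\rangle\langle\phi,\alpha\rangle)\big|\le C. \tag{16}$$
Set $\gamma(t)=\mathbb E\log\langle\phi,\Phi_{0,t}\phi\rangle$. Apply (16) to a middle block of length $t_0$, conditionally on the noise outside it. This gives $|\gamma(2t+t_0)-2\gamma(t)|\le C$. Iterating and using $\gamma(t)/t\to\lambda$, we obtain $|\gamma(t)-\lambda(t+t_0)|\le C$. Also, $|\lambda|\le C$ by (b). Applying (16) to the first and last blocks of $[0,t]$ proves (c).

For a fixed network, (d) follows from (a) and (b), applied to each entry. For the chain, we use that the propagator of a tridiagonal system with continuous positive off-diagonal entries has nonnegative minors [21]. Logarithmic cross ratios are sums of those over adjacent $2\times2$ submatrices, and these are nonnegative. Hence, for $M=\Phi_{0,t_0}$,
$$\Delta(M)=\log\frac{M_{11}M_{nn}}{M_{1n}M_{n1}}.$$
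Now (d) follows from (16), because the factors involving $\phi$ cancel. ∎

**Lemma A.3.** *Let $(A,B)$ be controllable, and let $\Psi(s)$ be $\Phi_{0,s}$ or $\Phi_{0,s}^{-\top}$. Almost surely, there are no $t>0$ and $v\ne0$ with $B^\top\Psi v=0$ on $[0,t]$.*

*Proof.* We use the standard argument from the probabilistic proof of Hörmander's theorem [17, Section 2.3]. We have $d\Psi=M\Psi\,dt\pm\sum_iN_i\Psi\,dW_i$, with $M=A+aI$ or $M=-A-aI+\sum_iN_i^2$. By Blumenthal's zero-one law, the space of all $v$ with $B^\top\Psi v=0$ on some initial interval is deterministic.

Let $v$ belong to this space. Then $B^\top\Psi v$ vanishes up to a positive stopping time $\tau$. Consider the subspace of all $c$ with $c^\top\Psi v=0$ on $[0,\tau]$ almost surely. By uniqueness of semimartingale decompositions, it is invariant under $M$ and all $N_i$, and hence under $A$. It contains the image of $B$, so it equals $\mathbb R^n$. Therefore, $v=0$. ∎

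## B Proof of Theorem 3.2

Set $w=w^{-t_0-1}$. For $s\ge-t_0$, define
$$\Delta_s=\Delta(\Phi_{s,s+t_0}),\qquad Q_s=\int_s^{s+t_0}\|w\|_\infty^2\,dt.$$
Their expectations are at most $C$ by Lemmas A.2(d) and 3.1(b).

**Lemma B.1.** *Let $x$ solve (3) with a random initial state $0<x(0)\le w(0)$, and set $\Lambda=\log\max_jw_j(0)/x_j(0)$. For $T>0$ and $0<b\le\frac12$,*
$$\frac1T\int_0^T\mathbb E\langle\mathbf 1,w-x\rangle\,ds\le C|\log b|^{-1/2}+C\,\mathbb P(\Lambda>bT)^{1/2}.$$

*Proof.* Set $q=x^2$ and $\ell(s)=(\Phi^q_{s,T+t_0})^\top\phi$. Path by path, $\langle\ell,x\rangle$ is constant, and
$$\tfrac d{ds}\langle\ell,w\rangle=-\langle\ell,(w^2-x^2)w\rangle\le-\langle\ell,(w-x)^3\rangle.$$
The ratio $\langle\ell,w\rangle/\langle\ell,x\rangle$ is at least one and initially at most $\mathrm e^\Lambda$. Hence,
$$\int_0^T\frac{\langle\ell,(w-x)^3\rangle}{\langle\ell,w\rangle}\,ds\le\Lambda.$$

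Let $\ell^s=\Phi_{s,s+t_0}^\top\phi$. By (5) and Birkhoff's theorem, $d_H(\ell(s),\ell^s)\le\Delta_s+Q_s$. Hölder's inequality then gives
$$\int_0^T\frac{\langle\mathbf 1,w-x\rangle^3}{Z_s}\,ds\le\Lambda,\qquad Z_s=\mathrm e^{\Delta_s+Q_s}\langle\ell^s,w(s)\rangle\langle\mathbf 1,(\ell^s)^{-1/2}\rangle^2. \tag{17}$$
Lemma A.2(a) and (b) give $\mathbb E(\ell_j^s)^2\le C$ and $\mathbb E(\ell^s_j)^{-1/2}\le C\phi_j^{-1/2}$. Therefore, $\mathbb E\log^+Z_s\le C$.

By (17), the event $\{\Lambda\le bT,\ Z_s\le b^{-1/2}\}$ contributes at most $b^{1/6}$ to the time average. Its complement has probability at most $\mathbb P(\Lambda>bT)+C/|\log b|$. There we use the Cauchy–Schwarz inequality and Lemma 3.1(a). ∎

Set $m(t)=\mathbb E\langle\mathbf 1,w^0(t)\rangle$, which is nonincreasing. Fix $b\in(0,\frac12]$. We distinguish two cases.

*Case 1: $\lambda\le b/4$.* Choose $x(0)=\mathrm e^{-bT}w(0)$, so that $\Lambda=bT$. Then
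$$\langle\mathbf 1,x(t)\rangle\le\mathrm e^{-bT}\|w(0)\|_\infty\langle\mathbf 1,\Phi_{0,t}\mathbf 1\rangle.$$
For $t\le T$, Lemma A.2 shows that the last factor exceeds $C\mathrm e^{bT/2}$ with probability at most $\mathrm e^{-b^2T/(32\kappa)}$. Since $x\le w$, we get $\sup_{t\le T}\mathbb E\langle\mathbf 1,x(t)\rangle\le C_bT^{-1/2}$ for $T\ge1$. Lemma B.1 yields
$$m(T+t_0+1)\le C|\log b|^{-1/2}+C_bT^{-1/2}. \tag{18}$$

*Case 2: $\lambda>b/4$.* We first show that $w^{-\infty}$ is not too small. Set $\nu=\min\{\frac25,\frac b{4\kappa}\}$ and $V(x)=\langle\phi,x\rangle^{-\nu}$. Let $x$ solve (3) from a deterministic $x_0>0$, and let $v(t)=\Phi_{0,t}x_0$. By Lemma A.2(a) and (c), there is $t_b\in[2t_0,C_b]$ with
$$\mathbb EV(v(t_b))\le\mathrm e^{\nu(C-bt_b/8)}V(x_0)\le\tfrac12V(x_0),\qquad\|V(v(t_b))\|_{L^2}\le C_bV(x_0).$$

The process $v(t)(1+2\int_0^t\|v\|_\infty^2)^{-1/2}$ is a subsolution of (3). The energy estimate (6) also holds for $v$, and gives $\mathbb E\int_0^{t_b}\|v\|_\infty^2\le C_b\|x_0\|^2$. By the Cauchy–Schwarz inequality,
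$$\mathbb EV(x(t_b))\le\tfrac12V(x_0)+C_bV(x_0)\|x_0\|^\nu.$$
Hölder's inequality and Lemma A.1 give $\|x_0\|\le C\|x_0\|_\infty^{5/6}\langle\phi,x_0\rangle^{1/6}$. Since $5\nu\le2$, Young's inequality leads to
$$\mathbb EV(x(t_b))\le\tfrac34V(x_0)+C_b(1+\|x_0\|_\infty^2).$$

We iterate this inequality from $x_0=\mathbf 1$, using $x\le w^0$ and Lemma 3.1(b). This bounds $\mathbb EV(w^0(kt_b))$ uniformly in $k$. By monotone convergence,
$$\mathbb EV(w^{-\infty}(0))\le C_b. \tag{19}$$

Now apply Lemma B.1 to $x=w^{-\infty}$. By (5) and Birkhoff's theorem, $d_H(w(0),x(0))\le\Delta_{-t_0}+2Q_{-t_0}$. Hence,
$$\Lambda\le\Delta_{-t_0}+2Q_{-t_0}+\log\frac{\langle\phi,w(0)\rangle}{\langle\phi,x(0)\rangle}.$$
By (19), $\mathbb E\Lambda\le C_b$. We conclude that
$$m(T+t_0+1)-m(\infty)\le C|\log b|^{-1/2}+C_bT^{-1/2}. \tag{20}$$

*Conclusion.* By (18), the bound (20) holds in both cases. Choosing $b$ small and then $T$ large shows that $\langle\mathbf 1,w^{-T}(0)-w^{-\infty}(0)\rangle\to0$ in $L^1$, with the required uniformity. The fourth moments are bounded, so the same holds in $L^2$. This proves (a).

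If $\lambda\le0$, then (18) holds for every $b$, so $\rho=0$. If $\lambda\ge\eta>0$, take $b=\min\{\eta,\frac12\}$. Then (19), Jensen's inequality and $\|\phi\|_\infty\le C$ give $\rho\ge1/C_\eta$. This proves (b).

For (c), comparison allows us to replace $x(0)$ by $\min\{x(0),w(0)\}$. Then $\Lambda$ is almost surely finite. By Lemma B.1, the time average of $\mathbb E\langle\mathbf 1,w-x\rangle$ tends to zero. The bounded fourth moments and $\mathbb E\langle\mathbf 1,w(t)\rangle^2\ge\rho^2$ give the claim. ∎
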